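\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\vK}{{\bm{\mathcal{K}}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title[The Complexity of Tracking in Maneuver vRKHSs]{The Complexity of Tracking in Maneuver vRKHSs:\\ the Effect of Command Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maneuver spaces $\vK_\calM$ are vector-valued reproducing kernel Hilbert spaces (vRKHSs) generated by a compact $\ell$-dimensional manifold $\calM\subset\RR^n$ that carries the reference trajectories of an adaptive control problem. They were introduced to reach an ultimate tracking error $\epsilon$ with about $\epsilon^{-\ell/\bar s}$ parameters, where $\bar s$ is the smoothness of the restrictions to $\calM$. We ask how many parameters are necessary, and find that the answer depends on how abruptly the reference can be steered. Suppose that the kernel has Sobolev order $s>n/2+1$, that the linear part of the plant is known, that $\ell\ge2$, and that $\calM$ contains a periodic reference about which motion in $\calM$ is linearly controllable. Consider all references in $\calM$ with speed at least $1/V$ and with commands of $C^\alpha$ norm at most $V$, where $\alpha\ge0$ and $V$ is large. Among causal, linearly parameterized controllers with a fixed, sufficiently large gain bound, the least number of parameters that ensures error $\epsilon$ over a ball of $\vK_\calM$ is
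\[
N(\epsilon)\sim\frac{1}{\epsilon^{\ell/(\bar s+\beta)}},\qquad \beta\triangleq\frac{\alpha}{2(1+\alpha)} .
\]
No logarithm is lost, and the plant may be underactuated. In this setting the exponent $\ell/\bar s$ is optimal only for $\alpha=0$, and a rate limit on the command is worth exactly a quarter of a derivative.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Motivation}
In nonparametric adaptive control the unknown part of the dynamics belongs to an infinite dimensional vRKHS $\vK$, and a realizable controller adapts finitely many coefficients \cite{BTS,KLB}. Wang, Niu, Moon, Willebeek-LeMair, Kurdila, L'Afflitto and Stilwell \cite{W} proposed to spend these coefficients on a manifold $\calM$ that supports the reference dynamics. They defined the maneuver vRKHS $\vK_\calM\subseteq\vK$ and, under a regularity condition on the uncertainty, derived the estimate $\epsilon^{-\ell/\bar s}$ for the number of kernel centers that suffices for an ultimate error $\epsilon$. Their standard of performance is that the tracking error be bounded by the largest pointwise error of an offline approximation. Such controllers are called asymptotically approximation theory optimal (AAO).

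This standard takes account of where the reference goes, but not of how it moves. Motion has two opposite effects. The plant integrates the approximation residual, so an oscillating residual partly cancels along a moving reference. On the other hand, a reference that can be steered may weave through the places where the residual has one sign. In this paper we determine the balance between these two effects.

\subsection{The Problem Statement}
We study the model problem of \cite{W},
\begin{equation}\label{eq:plant}
\dot x=Ax+B\big(u+f(x)\big),\qquad \dot x_r=Ax_r+Br,\qquad e\triangleq x-x_r .
\end{equation}
Here $A\in\RR^{n\times n}$ is Hurwitz, $B\in\RR^{n\times m}$ has rank $m$, and both are known. The space $\vK$ is a Sobolev space of order $s>n/2+1$, so that its members are Lipschitz. The manifold $\calM\subset\RR^n$ is smooth, compact, embedded, without boundary and of dimension $\ell$, and $\bar s\triangleq s-(n-\ell)/2$. The uncertainty class $\calC$ is the closed ball of radius $R>0$ in either $\vK$ or $\vK_\calM$.

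For real $\alpha\ge0$ and $V\geq 1$, the class of references is
\[
\Gamma=\Gamma_{\alpha,V}\triangleq\left\{x_r:[0,\infty)\to\calM\ \middle|\ \dot x_r=Ax_r+Br,\ \|r\|_{C^\alpha}\le V,\ |\dot x_r|\ge 1/V\right\}.
\]
For $\alpha=0$ the command is only bounded and continuous. For $\alpha=1$ it is also rate limited.

If gains are unrestricted, a small error can be obtained with no model of $f$ at all, as in $\lambda$-tracking \cite{IR}. A count of parameters therefore has to be made at a fixed gain.

\begin{defn}\label{def:controller}
A \emph{controller of order $N$ and gain $G$} consists of a continuous regressor $\Phi:\calM\to\RR^{m\times N}$ and a deterministic causal law that generates, from $x$, $x_r$ and $r$, an input
\[
u(t)=r(t)-\Phi(x_r(t))\theta(t)+v(t)
\]
with $\theta$ locally absolutely continuous. For all $f\in\calC$, $x_r\in\Gamma$ and $x(0)\in\RR^n$, the closed loop is required to have a unique solution on $[0,\infty)$ and to satisfy, up to null sets of times,
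\begin{equation}\label{eq:gain}
\limsup_{t\to\infty}\Big(|v(t)|+\max_{\xi\in\calM}|\Phi(\xi)\dot\theta(t)|\Big)\le G\limsup_{t\to\infty}|e(t)| .
\end{equation}
The \emph{complexity} $N(\epsilon)$ is the least order of a controller of gain $G$ for which $\limsup_{t\to\infty}|e(t)|\le\epsilon$ for all such $f$, $x_r$ and $x(0)$.
\end{defn}

Neither the basis nor the learning law is prescribed. The usual kernel controllers $u=r-\hat f(t,x)$, with a gradient or deadzone law for $\hat f$, have this form with $v=\hat f(t,x_r)-\hat f(t,x)$. Their gain is bounded independently of the number of centers whenever the adaptation rate and $\|\hat f\|_\vK$ are. Our question is the following.

\begin{center}
\parbox{3.7in}{\textit{Is tracking every maneuver in $\calM$ as expensive as approximating the uncertainty uniformly on $\calM$? If it is cheaper, by how much?}}
\end{center}
\medskip

A lower bound requires that some steering within $\calM$ be possible.

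\begin{defn}\label{def:steer}
The manifold $\calM$ is \emph{steerable} if $\ell\ge2$ and, on some open subset of $\calM$, there are smooth tangent vector fields $F_0,\dots,F_d$ with the following properties.
\begin{enumerate}
\item The vectors $F_0(\xi)-A\xi,F_1(\xi),\dots,F_d(\xi)$ lie in the range of $B$.
\item The field $F_0$ has a nonconstant orbit $\gamma_*$ of some period $T$, and the linearization of
\begin{equation}\label{eq:steer}
\dot\xi=F_0(\xi)+\textstyle\sum_{j=1}^d a_j(t)F_j(\xi)
\end{equation}
about $\xi=\gamma_*$, $a=0$ is controllable on $[0,T]$.
\end{enumerate}
\end{defn}

If $m=n$, every $\calM$ with $\ell\ge2$ is steerable, since we can take a circle in a chart for $\gamma_*$. Full actuation is not needed, however.

\begin{example}[A survey vehicle at constant speed]
Let $x=(q,\dot q)\in\RR^4$, with two inputs acting on $\ddot q$. Let $\calM$ be three dimensional and contain $\{|q|<2,\ |\dot q|=1\}$. Write $\dot q=(\cos\phi,\sin\phi)$ and, in the coordinates $(q,\phi)$, take $F_0=(\cos\phi,\sin\phi,1)$ and $F_1=\partial_\phi$. Along the unit circle the linearization is $\delta\dot\phi=a_1$, $\delta\dot q=(-\sin t,\cos t)\,\delta\phi$, which is controllable. Thus a single rudder makes $\calM$ steerable.
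\end{example}

\subsection{Contrasting Tracking with Uniform Approximation}
The following heuristic, which is not used in the proofs, explains the exponent. With $N\sim h^{-\ell}$ parameters, one expects a residual of size $h^{\bar s}$ whose sign varies irregularly on the scale $h$. Its integral along a fixed arc of duration $L$ is about $h^{\bar s}\sqrt{hL}$. With a $C^\alpha$ command, the reference needs time $L\sim h^{1/(1+\alpha)}$ to move sideways by $h$ and meet fresh signs. It can therefore make $1/L$ favorable choices in unit time. These add up to $h^{\bar s}\sqrt{h/L}\sim h^{\bar s+\beta}$, where, throughout the paper,
\[
\beta\triangleq\frac12-\frac1{2(1+\alpha)}=\frac{\alpha}{2(1+\alpha)}.
\]

\subsection{Contributions}
Under the assumptions above we prove the following.
\begin{enumerate}
\item There are controllers of order $mN$, with a gain independent of $N$, whose ultimate error is $O(N^{-(\bar s+\beta)/\ell})$ over the whole ball of $\vK$ (Theorems \ref{th:upper} and \ref{th:control}). Neither membership in $\vK_\calM$, nor a further regularity condition, nor persistency of excitation is required. The regressors are Gaussian sample paths whose law does not depend on $\alpha$.
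\item If $\calM$ is steerable and $V$ is large, no controller of fixed gain has a better rate, even over the ball of $\vK_\calM$ (Theorems \ref{th:lower} and \ref{th:converse}). Hence $N(\epsilon)\sim\epsilon^{-\ell/(\bar s+\beta)}$ for each sufficiently large fixed gain (Corollary \ref{cor:main}).
\item For $\alpha>0$ and $\ell\ge2$, the AAO standard can be beaten even with the kernel bases of \cite{W}. Over a ball, the improvement is half a power of the fill distance (Corollary \ref{cor:centers}).
\end{enumerate}
The number $N$ counts adapted parameters. We do not estimate the cost of evaluating the regressors.

\subsection{Relevant Research and Literature}
The closest work is \cite{W}, which gives upper bounds only. Boffi, Tu and Slotine \cite{BTS} obtain upper bounds from uniform approximation by random features at the rate $N^{-1/2}$. The recent fixed-gain regulator of Zha and Zhang \cite{ZZ} likewise has an ultimate error proportional to a uniform residual. No bound of this kind can be better than $N^{-\bar s/\ell}$ over a ball of $\vK_\calM$, because this is the order of the Kolmogorov widths in the uniform norm \cite{Ka,Pi}. Kernel interpolation is worse than these widths by a factor $\sqrt N$ over a ball \cite{St}. In periodic output regulation, the error has been estimated in terms of the number of oscillators in an internal model \cite{APM}. There the signal repeats and no steering takes place. We know of no earlier sharp result for a class of steerable references.

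Several of our tools are borrowed. Lemma \ref{lem:random} is a form of the low $M^*$ estimate \cite{Go,PT}, and the link between small ball probabilities and approximation goes back to Kuelbs and Li \cite{KL}. The controller combines Monopoli's augmented error \cite{Mo} with the relative deadzone of Kreisselmeier and Anderson \cite{KA}. Independent local modifications of a curve appear in discrepancy theory \cite{Sc} and in the connect-the-dots problem \cite{ADHT}. The half derivative in Lemma \ref{lem:L2} is the familiar smoothing of X-ray transforms. The main work here is to make such modifications effective on an entire subspace of proportional dimension, using only curves that an underactuated plant can follow.

\section{Background}
\subsection{Symbols and Notation}
We write $|\cdot|$ for Euclidean norms, and $B_\delta$ for the closed ball of radius $\delta$ about the origin of $\RR^\ell$. The space $C^\alpha$ consists of the functions with bounded continuous derivatives through order $\lfloor\alpha\rfloor$, the last of which is uniformly H\"older of order $\alpha-\lfloor\alpha\rfloor$ if $\alpha$ is not an integer. The relation $a\lesssim b$ means $a\le Cb$, and $a\sim b$ means $a\lesssim b\lesssim a$. Constants may depend on $A$, $B$, $\calM$, the kernel, $\alpha$, $V$ and $R$. They never depend on $N$, $\epsilon$ or a scale parameter.

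\subsection{Maneuver vRKHSs}
Let $k$ be a translation invariant kernel on $\RR^n$ whose Fourier transform is comparable to $(1+|\omega|^2)^{-s}$, and let $\vK$ be the vRKHS of $kI_m$. Since $s>n/2+1$, the functions in $\calC$ have a common Lipschitz constant $c_f$. The maneuver space $\vK_\calM$ is the closed span of the functions $k(\cdot,\xi)y$ with $\xi\in\calM$ and $y\in\RR^m$.

Let $\sR_\calM$ be the scalar RKHS of $k|_{\calM\times\calM}$. Restriction to $\calM$ is a contraction from $\vK$ to $\sR_\calM^m$, and it maps $\vK_\calM$ isometrically onto $\sR_\calM^m$ \cite{W}. By \cite{FW}, $\sR_\calM$ is the Sobolev space $W^{\bar s,2}(\calM)$ with an equivalent norm. We put $\nu\triangleq\bar s-\ell/2=s-n/2$.

Let $Z$ be the centered Gaussian process on $\calM$ with covariance $k$. It has continuous paths because $\EE|Z(\xi)-Z(\xi')|^2\lesssim|\xi-\xi'|^2$. For every $\mu\in C(\calM)^*$,
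\begin{equation}\label{eq:variance}
\|\mu\|_*\triangleq\big(\EE\,\mu(Z)^2\big)^{1/2}=\sup\{\mu(g)\mid \|g\|_{\sR_\calM}\le1\}.
\end{equation}

\subsection{Gaussian Inequalities and Widths}
Besides Dudley's entropy integral \cite{Ve}, we use the following published results.
\begin{enumerate}
\item[(F1)] (Concentration \cite{Ve}.) If $Y$ is the finite supremum of a separable centered Gaussian family with variances at most $\rho^2$, then $\PP\{\pm(Y-\EE Y)\ge t\}\le e^{-t^2/(2\rho^2)}$ for $t\geq0$.
\item[(F2)] (Gaussian correlation \cite{Ro}.) For a centered Gaussian measure, the measure of an intersection of symmetric convex sets is at least the product of their measures.
\item[(F3)] (Gordon's inequality \cite{Go}, with concentration.) Let $(Y_\mu)$ be a separable centered Gaussian family with all variances equal to $\rho^2$, and let $Y^1,\dots,Y^N$ be independent copies. If $\lambda\triangleq\sqrt{N-1}-\rho^{-1}\EE\sup_\mu Y_\mu>0$, then $\inf_\mu\sum_i|Y^i_\mu|^2>0$ with probability at least $1-e^{-\lambda^2/2}$.
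\item[(F4)] (Dvoretzky--Milman \cite{MS}.) Let $\mathsf n$ be a seminorm on $\RR^D$ with $\mathsf n\le b|\cdot|$, whose mean under the standard Gaussian measure is at least $c_0b\sqrt D$. Then $\mathsf n\ge\frac12c_0b|\cdot|$ on a subspace of dimension at least $\lfloor cc_0^2D\rfloor$, where $c>0$ is absolute.
\item[(F5)] (Krein--Krasnosel'skii--Milman \cite[Chapter II]{Pi}.) If $E,E'$ are finite dimensional subspaces of a normed space and $\dim E>\dim E'$, then some nonzero $g\in E$ has $\operatorname{dist}(g,E')=\|g\|$.
\end{enumerate}

\section{Approximation along Maneuvers}\label{sec:upper}
For a family $\Gamma$ of curves in $\calM$ and a continuous scalar- or vector-valued function $g$ on $\calM$, define the seminorm
\begin{equation}\label{eq:seminorm}
\|g\|_\Gamma\triangleq\sup_{\gamma\in\Gamma}\ \sup_{|I|\le1}\left|\int_I g(\gamma(t))\,dt\right| ,
\end{equation}
where $I$ runs over intervals in the domain of $\gamma$. Section \ref{sec:control} shows that this seminorm governs the ultimate tracking error. In this section $\Gamma=\Gamma_{\alpha,V}$, and steerability is not assumed.

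\begin{theorem}\label{th:upper}
Let $Z_1,\dots,Z_N$ be independent copies of $Z$. There are constants $C$ and $N_0$ such that, for $N\ge N_0$ and with probability at least $1-e^{-N/18}$,
\[
\inf_{\theta\in\RR^N}\Big\|g-\sum_{i=1}^N\theta_iZ_i\Big\|_\Gamma\le CN^{-(\bar s+\beta)/\ell}\|g\|_{\sR_\calM}\qquad\text{for all }g\in\sR_\calM .
\]
\end{theorem}

\subsection{Random Bases and Small Balls}
\begin{lemma}\label{lem:random}
Suppose that $\PP\{\|Z\|_\Gamma\le\eta\}\ge e^{-J}$, where $\eta>0$ and $J\ge1$, and let $N\ge16J$. With probability at least $1-e^{-N/18}$, every $g$ in the unit ball of $\sR_\calM$ has $\|\cdot\|_\Gamma$-distance at most $\rho\triangleq\eta/\sqrt J$ from $\operatorname{span}\{Z_1,\dots,Z_N\}$.
\end{lemma}
\begin{proof}
Let $S$ be the set of $\mu\in C(\calM)^*$ with $|\mu(\cdot)|\le\|\cdot\|_\Gamma$ and $\|\mu\|_*=\rho$. It is bounded, hence weak-$*$ separable. Suppose that some $g$ in the unit ball has distance greater than $\rho$ from the span. The Hahn--Banach theorem gives a functional, dominated by $\|\cdot\|_\Gamma$, that vanishes on the span and exceeds $\rho$ at $g$. By \eqref{eq:variance}, a multiple of it lies in $S$. So it suffices to show that no $\mu\in S$ annihilates all the $Z_i$, and we may assume $S\neq\emptyset$.

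The variable $Y\triangleq\sup_{\mu\in S}\mu(Z)$ is at most $\|Z\|_\Gamma$, so $\PP\{Y\le\eta\}\ge e^{-J}$. By (F1),
\[
\EE Y\le\eta+\rho\sqrt{2J}=(1+\sqrt2)\rho\sqrt J .
\]
Since $\sqrt{N-1}-(1+\sqrt2)\sqrt J\ge\sqrt N/3$, the result follows from (F3).
\end{proof}

\subsection{The Small Ball Estimate}
\begin{lemma}\label{lem:smallball}
There is a constant $C$ such that, for all integers $Q\ge0$,
\[
\PP\big\{\|Z\|_\Gamma\le C2^{-Q(\nu+\beta)}\big\}\ge\exp(-C2^{Q\ell}).
\]
\end{lemma}
\begin{proof}
\emph{Localization.} By \eqref{eq:plant}, $\Gamma$ is bounded in $C^{1+\alpha}$. Fix a finite smooth partition of unity on $\calM$ subordinate to charts. Choose $\tau_0\in(0,1]$ so that each arc of duration $\tau_0$ of a reference that meets the support of a partition function $\chi$ stays in a fixed compact part of the corresponding chart. Let $\mathcal A_\chi$ be the set of these arcs, written in coordinates and parameterized by $[0,\tau_0]$. It is bounded in $C^{1+\alpha}$.

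If $\alpha>0$, the velocities are equicontinuous and bounded away from zero. After decreasing $\tau_0$, we then have $\dot\gamma(t)\cdot\dot\gamma(0)\ge c>0$ on each arc. Consequently
\begin{equation}\label{eq:time}
\text{for $\alpha>0$, an arc spends time $O(h)$ in any set of diameter $O(h)$.}
\end{equation}

For $g\in C(\calM)$, expand $\chi g$ in coordinates in an orthonormal basis of compactly supported wavelets of regularity greater than $\bar s$ \cite{Me}. We count the scaling functions as part of level $0$. The sums over levels $q\le Q$ converge uniformly as $Q\to\infty$. With $h=2^{-q}$, write level $q$ as $\sum_ic_i(g)\psi_i$, normalized so that $\|\psi_i\|_\infty\sim1$. There are $M_q\lesssim h^{-\ell}$ terms. Their supports have diameter $O(h)$ and bounded overlap, and $|\nabla\psi_i|\lesssim1/h$. The $L^2$ norm of level $q$ is comparable to $h^{\ell/2}|c(g)|$, so
\begin{equation}\label{eq:coeff}
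|c(g)|\lesssim h^{-\ell/2}\min\big\{\|g\|_{L^2(\calM)},\ h^{\bar s}\|g\|_{\sR_\calM}\big\}\qquad\text{for }g\in\sR_\calM.
\end{equation}
Define
\[
b_i(\gamma,t)\triangleq\int_0^t\psi_i(\gamma(t'))\,dt',\qquad \pi_{\chi,q}(g)\triangleq\sup_{\gamma\in\mathcal A_\chi,\ t\le\tau_0}|c(g)\cdot b(\gamma,t)| .
\]
Cutting the interval in \eqref{eq:seminorm} into pieces of length at most $\tau_0$ gives
\begin{equation}\label{eq:levels}
\|g\|_\Gamma\lesssim\sum_\chi\sum_{q\ge0}\pi_{\chi,q}(g).
\end{equation}
By \eqref{eq:variance} and \eqref{eq:coeff}, $c(Z)\cdot b$ has standard deviation $O(h^\nu|b|)$ for every vector $b$.

\emph{One level.} Put $H(t)\triangleq1+\log(1/t)$ for $0<t\le1$ and $H(t)\triangleq e^{-t^2/2}$ for $t>1$. We claim that
\begin{equation}\label{eq:onelevel}
-\log\PP\big\{\pi_{\chi,q}(Z)\le Cth^{\nu+\beta}\big\}\lesssim h^{-\ell}H(t)\qquad\text{for all }t>0 .
\end{equation}
If $\alpha=0$, then $\beta=0$ and $\pi_{\chi,q}\lesssim\max_i|c_i|$. A standard normal variable lies in $[-t,t]$ with probability at least $e^{-CH(t)}$, so (F2) proves the claim.

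Let $\alpha>0$. For two arcs $\gamma,\gamma'$, let $t_i$ be the time during which at least one of them lies in the support of $\psi_i$. Then $t_i\lesssim h$ by \eqref{eq:time}, and $\sum t_i\lesssim1$, so $\sum t_i^2\lesssim h$. Hence
\begin{equation}\label{eq:b}
|b(\gamma,t)|\lesssim h^{1/2},\qquad |b(\gamma,t)-b(\gamma',t')|\lesssim h^{-1/2}\|\gamma-\gamma'\|_\infty+|t-t'| .
\end{equation}
A bounded subset of $C^{1+\alpha}[0,\tau_0]$ has metric entropy $O(\varepsilon^{-1/(1+\alpha)})$ in the uniform norm \cite{KT}. The set of vectors $b(\gamma,t)$ therefore has entropy $O((\varepsilon h^{1/2})^{-1/(1+\alpha)})$ at radius $\varepsilon\lesssim h^{1/2}$. Dudley's integral gives
\[
\EE\,\pi_{\chi,q}(Z)\lesssim h^\nu\Big(h^{1/2}+\int_0^{Ch^{1/2}}(\varepsilon h^{1/2})^{-\frac1{2(1+\alpha)}}\,d\varepsilon\Big)\lesssim h^{\nu+\beta}.
\]
Let $\bar\pi=Ch^{\nu+\beta}$ be this bound, so that $\PP\{\pi_{\chi,q}(Z)\le4\bar\pi\}\ge3/4$. Dilating a set by $t\le1$ multiplies its centered Gaussian measure in $\RR^{M_q}$ by at least $t^{M_q}$. This proves \eqref{eq:onelevel} for $t\le1$. Each variable $c(Z)\cdot b(\gamma,t)$ has mean absolute value at most $\bar\pi$, and hence standard deviation at most $2\bar\pi$. For $t>1$, (F1) now gives $\PP\{\pi_{\chi,q}(Z)>4t\bar\pi\}\le e^{-t^2/2}$, which proves the rest of \eqref{eq:onelevel}.

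\emph{Summation.} At level $q$ apply \eqref{eq:onelevel} with $t=\lambda_q$, where $\lambda_q\triangleq2^{-2(\nu+\beta)(Q-q)}$ for $q\le Q$ and $\lambda_q\triangleq1+q-Q$ for $q>Q$. Then
\[
\sum_q\lambda_q2^{-q(\nu+\beta)}\lesssim2^{-Q(\nu+\beta)},\qquad\sum_q2^{q\ell}H(\lambda_q)\lesssim2^{Q\ell}.
\]
The events in \eqref{eq:onelevel} are symmetric and convex, so (F2) and \eqref{eq:levels} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
With the constant $C\geq1$ of Lemma \ref{lem:smallball}, take the largest $Q$ for which $16C2^{Q\ell}\le N$. Lemma \ref{lem:random} applies with $\rho\lesssim2^{-Q(\nu+\beta+\ell/2)}\sim N^{-(\bar s+\beta)/\ell}$.
\end{proof}

\begin{remark}
The lower bound on the speed cannot be dropped when $\alpha>0$. If references may rest at any point of $\calM$, then \eqref{eq:seminorm} is the uniform norm.
\end{remark}

\section{Lower Bounds on Steerable Manifolds}\label{sec:lower}
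We now show that no basis improves on Theorem \ref{th:upper}. For the application to control, the curves that witness this must be able to follow one another in any order. A \emph{loop} is a solution of \eqref{eq:steer} on $[0,3T]$ that begins and ends at $\gamma_*(0)$, with $a=0$ near both ends.

\begin{theorem}\label{th:lower}
Let $\calM$ be steerable and $\alpha\ge0$. There are constants $V_0,c>0$ and a family $\calL$ of loops, all of whose infinite concatenations belong to $\Gamma_{\alpha,V_0}$, with the following property. For every $N\ge1$ and every subspace $E'\subset C(\calM)$ of dimension at most $N$, there is a $g$ with $\|g\|_{\sR_\calM}=1$ and
\[
\inf_{g'\in E'}\|g-g'\|_\calL\ge cN^{-(\bar s+\beta)/\ell}.
\]
\end{theorem}

\subsection{Loops and Test Arcs}
The linearized flow of $F_0$ preserves $F_0$. If every $F_j$ were parallel to $F_0$ along $\gamma_*$, the linearization could reach only multiples of $F_0$, which is excluded since $\ell\ge2$. We may thus assume that $F_0$ and $F_1$ are independent at $\xi_*=\gamma_*(t_*)$, with $0<t_*<T$.

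Choose coordinates $z=(w,y)\in\RR^{\ell-1}\times\RR$, centered at $\xi_*$, in which $F_1=\partial_y$. Write $F_0=(X,Y)$. Then $X(0)\ne0$, and after subtracting a linear function of $w$ from $y$ we have $Y(0)=0$. When only $a_1$ is used, \eqref{eq:steer} reads
\begin{equation}\label{eq:normal}
\dot w=X(w,y),\qquad a_1=\dot y-Y(w,y).
\end{equation}
So $y(\cdot)$ can be prescribed freely, and it determines $w(\cdot)$.

\begin{lemma}\label{lem:loops}
There is a $\varrho\in(0,1]$ such that, for each $\tau\in(0,\varrho]$ and $C_1>0$, the following holds for some $V_0$. Every solution of \eqref{eq:steer} on $[0,\tau]$ with $|z(0)|\le\varrho$, $\|a\|_\infty\le\varrho$ and $\|a\|_{C^\alpha}\le C_1$ is, after a time shift, part of a loop, and all infinite concatenations of these loops lie in $\Gamma_{\alpha,V_0}$.
\end{lemma}
\begin{proof}
Shift the solution to $[t_*,t_*+\tau]$. By higher order reflection and a cutoff, extend $a$ to a function supported in $[t_*-\tau,t_*+2\tau]\subset(0,T)$. Its uniform norm is $O(\varrho)$, independently of $\tau$, and its $C^\alpha$ norm is bounded in terms of $\tau$ and $C_1$. For small $\varrho$ the solution extends to $[0,T]$ and stays within $O(\varrho)$ of $\gamma_*$.

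By controllability and density, there is an $\ell$-dimensional space of controls in $C_c^\infty(0,T)$ on which the endpoint map of the linearization is invertible. By the implicit function theorem, any two points near $\gamma_*(0)$ are joined in time $T$ by a small control from this space. Add one such segment before the solution and one after it to obtain a loop.

Along any concatenation, $a$ is uniformly small and bounded in $C^\alpha$, and $\xi$ stays near $\gamma_*$. The speed is therefore bounded below. By Definition \ref{def:steer}(1), $\xi$ is a reference with command $r=B^+(\dot\xi-A\xi)$, where $B^+$ is a left inverse of $B$. By \eqref{eq:steer}, this command is bounded in $C^\alpha$.
\end{proof}

We fix the following data, in this order.
\begin{enumerate}
\item An integer $j_0\ge2+\alpha$, and a nonzero $\psi\in C_c^\infty(0,1)$ that is orthogonal to all polynomials of degree less than $j_0$.
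\item A number $0<\delta\le|X(0)|/2$ such that the chart contains $B_{5\delta}$, and such that $|X-X(0)|\le|X(0)|/2$ and $\delta+|Y|\le\varrho/2$ on $B_{5\delta}$. We extend $X$ from $B_{5\delta}$ to a smooth, compactly supported map on $\RR^\ell$.
\item A duration $\tau\in(0,\varrho]$ with $\tau(\|X\|_\infty+\delta)\le\delta$.
\item A constant $\Lambda\ge\max\{1,2\|\psi'\|_\infty/\varrho\}$, large enough for Lemma \ref{lem:norm} below.
\end{enumerate}
For a large integer $K$, set
\[
L\triangleq\tau/K,\qquad h\triangleq L^{1+\alpha}/\Lambda,\qquad\text{so that}\quad h/L\le1/\Lambda,\quad (h/L)^{1/2}\sim h^\beta .
\]
For $z\in\RR^\ell$, $\vartheta\in\RR$ and $\sigma\in\{0,1\}^K$, let $\gamma^\sigma_{z,\vartheta}$ be the solution on $[0,\tau]$, starting at $z$, of
\begin{equation}\label{eq:arcs}
\dot w=X(w,y),\qquad \dot y=\vartheta+\frac hL\sum_{i=0}^{K-1}\sigma_i\psi'(t/L-i).
\end{equation}
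Thus $\sigma_i$ decides whether a detour of width $O(h)$ is made during $[iL,(i+1)L]$. We write $\gamma^0$ and $\gamma^1$ when all the $\sigma_i$ equal $0$ or $1$, respectively.

The \emph{test arcs} are those with $z\in B_{2\delta}$ and $|\vartheta|\le\delta$. For large $K$ they stay in $B_{4\delta}$. By \eqref{eq:normal} they have $\|a_1\|_\infty\le\varrho$. Since $hL^{-1-\alpha}\le1$, their controls are bounded in $C^\alpha$ independently of $K$. We let $\calL$ consist of the loops given by Lemma \ref{lem:loops} for all test arcs and all large $K$.

\subsection{The Effect of One Detour}
Let $\Omega\triangleq\{\omega\in\RR^\ell\mid|\omega_\ell|\ge1,\ |\omega|\le4\}$, where $\omega_\ell$ is dual to $y$. Let $\calT_h$ be the space of real trigonometric polynomials with frequencies in $\ZZ^\ell\cap h^{-1}\Omega$, with the norm $\|\cdot\|_2$ of $L^2([0,2\pi]^\ell)$. Its dimension is $D\sim h^{-\ell}$. On $\calT_h$ define the functionals
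\[
\mathcal D_{z,\vartheta}\,p\triangleq\int_0^L\big[p(\gamma^1_{z,\vartheta}(t))-p(\gamma^0_{z,\vartheta}(t))\big]\,dt ,
\]
and put $\mathcal Q\triangleq B_\delta\times[-\delta,\delta]$. The next two lemmas show that each of these functionals is large, and that together they are spread over the whole space.

\begin{lemma}\label{lem:norm}
If $\Lambda$ and $K$ are large enough, then $\|\mathcal D_{z,\vartheta}\|\gtrsim(LhD)^{1/2}$ for all $(z,\vartheta)\in\mathcal Q$.
\end{lemma}
\begin{proof}
Choose a Schwartz function $\varphi$ whose Fourier transform is even, positive in the interior of $\Omega$, and zero elsewhere. By Poisson summation, the periodization $\varphi_h$ of $\varphi(\cdot/h)$ belongs to $\calT_h$. So does
\[
p\triangleq\frac1h\int_0^L\varphi_h\big(\cdot-\gamma^0(t')\big)\,dt',\qquad\gamma^0=\gamma^0_{z,\vartheta}.
\]
Since $|\gamma^0(t)-\gamma^0(t')|\gtrsim|t-t'|$, we have $\|p\|_\infty\lesssim1$. Also $\|p\|_1\lesssim Lh^{\ell-1}$, and hence $\|p\|_2^2\lesssim Lh^{\ell-1}$.

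Let $\mathbf v\triangleq(X(z),\vartheta)$, and let $\mathbf e$ be the unit vector in the $y$ direction. For $t=L\varsigma$ with $0<\varsigma<1$, for $t'=t-h\lambda\in[0,L]$, and for $\sigma\in\{0,1\}$, Equation \eqref{eq:arcs} gives
\[
h^{-1}\big(\gamma^\sigma(t)-\gamma^0(t')\big)=\sigma\psi(\varsigma)\mathbf e+\lambda\mathbf v+O\big(L(1+|\lambda|)\big).
\]
Let $L\to0$ and $L/h\to\infty$. The range of $\lambda$ exhausts $\RR$, and the nontrivial translates in the periodization are negligible. By dominated convergence, uniformly on $\mathcal Q$,
\begin{align*}
\frac{\mathcal D_{z,\vartheta}\,p}{L}&\longrightarrow\int_0^1\!\!\int_\RR\big[\varphi(\psi(\varsigma)\mathbf e+\lambda\mathbf v)-\varphi(\lambda\mathbf v)\big]\,d\lambda\,d\varsigma\\
&\quad=\frac{c_\ell}{|\mathbf v|}\int_0^1\!\!\int_{\mathbf v^\perp}\hat\varphi(\omega)\big[\cos(\psi(\varsigma)\omega_\ell)-1\big]\,d\omega\,d\varsigma ,
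\end{align*}
where $c_\ell>0$. Since $|\vartheta|\le|X(z)|$, the point $(-2\vartheta X(z)/|X(z)|^2,\,2)$ of $\mathbf v^\perp$ is interior to $\Omega$. The limit is therefore strictly negative, and it is continuous on the compact set $\mathcal Q$. Hence $|\mathcal D_{z,\vartheta}\,p|\gtrsim L$ for large $\Lambda$ and $K$. This gives $\|\mathcal D_{z,\vartheta}\|^2\gtrsim Lh^{1-\ell}\sim LhD$.
\end{proof}

\begin{lemma}\label{lem:L2}
For all $p\in\calT_h$, we have $\int_{\mathcal Q}|\mathcal D_{z,\vartheta}\,p|^2\,dz\,d\vartheta\lesssim Lh\|p\|_2^2$.
\end{lemma}
\begin{proof}
We estimate the two terms of $\mathcal D_{z,\vartheta}\,p$ separately. Fix $\sigma\in\{0,1\}$ and a nonnegative $\chi\in C_c^\infty(\RR^{\ell+1})$ equal to $1$ on $\mathcal Q$. It suffices to bound the integral over $[0,L]^2$ of
\[
\Sigma(t,t')\triangleq\iint\chi(z,\vartheta)\,p(\gamma^\sigma_{z,\vartheta}(t))\,p(\gamma^\sigma_{z,\vartheta}(t'))\,dz\,d\vartheta .
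\]
The derivatives of the vector field in \eqref{eq:arcs} with respect to the state and $\vartheta$ are bounded independently of $K$. The same is thus true of its flow maps and their inverses. Fix $t\neq t'$, and let $\Psi(\cdot,\vartheta)$ be the flow from time $t$ to time $t'$. The substitution $\zeta=\gamma^\sigma_{z,\vartheta}(t)$ gives
\[
\Sigma(t,t')=\int p(\zeta)\,I(\chi_1,p)(\zeta)\,d\zeta,\qquad I(\chi_1,p)(\zeta)\triangleq\int\chi_1(\zeta,\vartheta)\,p(\Psi(\zeta,\vartheta))\,d\vartheta .
\]
The amplitude $\chi_1$ is supported in a fixed compact set, and each of its derivatives is uniformly bounded. For any amplitude with such support, Minkowski's inequality and a change of variables give
\begin{equation}\label{eq:trivial}
\|I(\chi_1,p)\|_{L^2(\RR^\ell)}\lesssim\|\chi_1\|_\infty\|p\|_2 .
\end{equation}

Put $\lambda\triangleq t'-t$. The $y$ component of $\partial_\vartheta\Psi$ is exactly $\lambda$. Every $\vartheta$-derivative of $\Psi$ of positive order is $O(|\lambda|)$. Inserting this bound in the integral equation for $w$ shows that the corresponding derivatives of the $w$ component are $O(\lambda^2)$. Hence
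\[
\partial_\vartheta\Psi=\lambda\mathbf e+\lambda^2\mathbf b ,
\]
where $\mathbf b$ and each of its $\vartheta$-derivatives are uniformly bounded. By the definition of $\Omega$, we can write $p=\partial_y\tilde p$ with $\tilde p\in\calT_h$, $\|\tilde p\|_2\le h\|p\|_2$ and $\|\partial_j\tilde p\|_2\le4\|p\|_2$. Then $p\circ\Psi=\lambda^{-1}\partial_\vartheta(\tilde p\circ\Psi)-\lambda\,\mathbf b\cdot(\nabla\tilde p)\circ\Psi$, and integration by parts yields
\[
I(\chi_1,p)=-\lambda^{-1}I(\partial_\vartheta\chi_1,\tilde p)-\lambda\sum_jI(\chi_1\mathbf b_j,\partial_j\tilde p).
\]
Each term on the right is of the same type as the one on the left. Apply this identity $j_0$ times, or not at all, and then use \eqref{eq:trivial}. The result is
\[
|\Sigma(t,t')|\lesssim\min\big\{1,\,(h/|\lambda|+|\lambda|)^{j_0}\big\}\|p\|_2^2 .
\]
The integral of the minimum over $|\lambda|\le L$ is $O(h+L^{j_0+1})=O(h)$. The remaining integration contributes the factor $L$.
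\end{proof}

\subsection{Combining the Detours}
In an underactuated system a detour need not return to the original arc, so successive detours interact. The vanishing moments of $\psi$ make this interaction negligible.

\begin{proof}[Proof of Theorem \ref{th:lower}]
Define the seminorm $\mathsf n(p)\triangleq\int_{\mathcal Q}|\mathcal D_{z,\vartheta}\,p|\,dz\,d\vartheta$ on $\calT_h$. Lemma \ref{lem:L2} gives $\mathsf n(p)\lesssim(Lh)^{1/2}\|p\|_2$. Its Gaussian mean is $\sqrt{2/\pi}\int_{\mathcal Q}\|\mathcal D_{z,\vartheta}\|$, which is $\gtrsim(LhD)^{1/2}$ by Lemma \ref{lem:norm}. By (F4), for large $K$ there is a subspace $E_h\subset\calT_h$ with
\begin{equation}\label{eq:Eh}
\dim E_h\gtrsim h^{-\ell},\qquad\mathsf n(p)\gtrsim(Lh)^{1/2}\|p\|_2\quad\text{for all }p\in E_h .
\end{equation}

Fix $z\in B_{2\delta}$ and $|\vartheta|\le\delta$. Write $\gamma^\sigma=(w^\sigma,y^\sigma)$ for the test arcs with these data, and put $z_i\triangleq\gamma^0(iL)$. We have $y^\sigma-y^0=h\sum_i\sigma_i\psi(t/L-i)$. Gronwall's inequality gives $|\gamma^\sigma-\gamma^0|\lesssim h$, and linearization gives
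\[
w^\sigma(t)-w^0(t)=\int_0^t\mathcal G(t,t')\,(y^\sigma-y^0)(t')\,dt'+O(h^2).
\]
Here $\mathcal G$ is the transition matrix of $\partial_wX(\gamma^0)$ applied to $\partial_yX(\gamma^0(t'))$. The arc $\gamma^0$ contains no detours, so each derivative of $\mathcal G$ is bounded independently of $K$ and $\sigma$. By the moment conditions, each completed detour contributes $O(hL^{j_0+1})$ to the integral. Since $hL^{j_0}\lesssim h^2$, we obtain
\[
|\gamma^\sigma(iL)-z_i|\lesssim h^2\qquad\text{for all $i$ and $\sigma$}.
\]
On $[iL,(i+1)L]$, the arc $\gamma^\sigma$ is therefore within $O(h^2)$ of $\gamma^{\sigma_i}_{z_i,\vartheta}(\cdot-iL)$. Both curves are within $Ch$ of $\gamma^0$. With $p^*(\zeta)\triangleq\sup_{|\zeta'-\zeta|\le Ch}|\nabla p(\zeta')|$, it follows that
\[
\Big|\int_0^\tau p(\gamma^\sigma)\,dt-\int_0^\tau p(\gamma^0)\,dt-\sum_i\sigma_i\mathcal D_{z_i,\vartheta}\,p\Big|\lesssim h^2\int_0^\tau p^*(\gamma^0)\,dt .
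\]
Compare the $\sigma$ that selects the positive terms of the sum with the one that selects the negative terms. This gives
\begin{equation}\label{eq:select}
\max_\sigma\Big|\int_0^\tau p(\gamma^\sigma)\,dt\Big|\ge\frac12\sum_{i=0}^{K-1}|\mathcal D_{z_i,\vartheta}\,p|-Ch^2\int_0^\tau p^*(\gamma^0)\,dt .
\end{equation}
Expanding $\nabla p$ in its Taylor series, and using that each derivative has norm at most $4/h$ on $\calT_h$, shows that $\|p^*\|_2\lesssim h^{-1}\|p\|_2$.

Let $g_p\in\sR_\calM$ be the product of $p$ with a fixed smooth cutoff that equals $1$ on $B_{4\delta}$ and is supported in $B_{5\delta}$. The left side of \eqref{eq:select} is at most $\|g_p\|_\calL$. Integrate \eqref{eq:select} over $z\in B_{2\delta}$ and $|\vartheta|\le\delta$. The maps $z\mapsto\gamma^0_{z,\vartheta}(t)$ have Jacobians comparable to $1$. By the choice of $\tau$, the image of $B_{2\delta}$ under each of them contains $B_\delta$. For $p\in E_h$ and large $K$, Equation \eqref{eq:Eh} now gives
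\[
\|g_p\|_\calL\ge cK\,\mathsf n(p)-Ch\|p\|_2\ge\big(c'(h/L)^{1/2}-Ch\big)\|p\|_2\gtrsim h^\beta\|p\|_2 ,
\]
because $\beta<1/2$. Also $\|g_p\|_{\sR_\calM}\lesssim h^{-\bar s}\|p\|_2$. Thus
\[
\|g\|_\calL\gtrsim h^{\bar s+\beta}\|g\|_{\sR_\calM}\qquad\text{for all }g\in E\triangleq\{g_p\mid p\in E_h\},
\]
and $\dim E=\dim E_h$. Given $N$, choose $K$ so that $\dim E>N$ and $h\sim N^{-1/\ell}$. Apply (F5) in the quotient of $C(\calM)$ by the null space of $\|\cdot\|_\calL$, and normalize the resulting function.
\end{proof}

\section{Adaptive Control and the Complexity of Tracking}\label{sec:control}
\subsection{A Controller That Exploits Cancellation}
The usual Lyapunov argument estimates the residual at each instant, which discards the cancellation measured by \eqref{eq:seminorm}. We filter the regressor instead. Let $P$ solve $A^TP+PA=-I$, and set
\[
a_0\triangleq\frac1{\lambda_{\max}(P)},\qquad\kappa\triangleq4c_f^2\,\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)},\qquad A_\kappa\triangleq A-\kappa BB^TP .
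\]
The matrix $A_\kappa$ is Hurwitz, so
\[
C_0\triangleq(1+\|A_\kappa\|)\sum_{j\ge0}\ \max_{j\le t\le j+1}\|e^{A_\kappa t}B\|<\infty .
\]
Given a continuous regressor $\Phi$ and a tolerance $\rho>0$, define
\begin{equation}\label{eq:law}
\begin{aligned}
u&=r-\Phi(x_r)\theta-\kappa B^TPe, &\qquad \dot\theta&=W^Te_\Delta,\\
\dot W&=A_\kappa W+B\Phi(x_r), & \dot\zeta&=A_\kappa\zeta+W\dot\theta,\\
\dot\mu&=-a_0\mu+\tfrac18a_0|e|^2, & \Delta&=C_0\rho+\sqrt\mu .
\end{aligned}
\end{equation}
Here $e_a\triangleq e-\zeta$ is the augmented error, and $e_\Delta\triangleq(1-\Delta/|e_a|)_+e_a$ is its part outside the deadzone, with $e_\Delta=0$ if $e_a=0$. The states $\theta$, $W$ and $\zeta$ start at zero, and $\mu(0)\triangleq1+e(0)^TPe(0)/\lambda_{\min}(P)$.

\begin{theorem}\label{th:control}
Let $f\in\calC$, and suppose that $\|f|_\calM-\Phi\theta^*\|_\Gamma\le\rho$ for some $\theta^*$. For every $x_r\in\Gamma$ and every $x(0)$, the closed loop \eqref{eq:plant}, \eqref{eq:law} has a unique solution on $[0,\infty)$. All its signals are bounded, $\dot\theta(t)\to0$, and
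\[
\limsup_{t\to\infty}|e(t)|\le2C_0\rho .
\]
In particular, \eqref{eq:gain} holds with $G=G_0\triangleq\kappa\|B^TP\|$, which does not depend on $\Phi$ or $\rho$.
\end{theorem}
\begin{proof}
The equations are locally Lipschitz in the state while $\mu>0$, and $\mu(t)\ge e^{-a_0t}$. We work on the maximal interval of existence. With $\tilde\theta\triangleq\theta^*-\theta$, define $w_1$ and $w_2$ by
\begin{align*}
\dot w_1&=A_\kappa w_1+B\big(f(x_r)-\Phi(x_r)\theta^*\big), & w_1(0)&=0,\\
\dot w_2&=A_\kappa w_2+B\big(f(x)-f(x_r)\big), & w_2(0)&=e(0).
\end{align*}
The sum $W\tilde\theta+\zeta+w_1+w_2$ solves the same linear initial value problem as $e$. Hence
\begin{equation}\label{eq:swap}
e_a=W\tilde\theta+w_1+w_2 .
\end{equation}

In the convolution formula for $w_1(t)$, cut $[0,t]$ at the points $t-1,t-2,\dots$ and integrate by parts on each piece. On each piece the primitive of the residual is bounded by $\rho$, so $|w_1|\le C_0\rho$. For $w_2$ we have
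\[
\frac{d}{dt}w_2^TPw_2\le-|w_2|^2-2\kappa|B^TPw_2|^2+2c_f|B^TPw_2||e|\le-a_0\,w_2^TPw_2+\frac{c_f^2}{2\kappa}|e|^2 .
\]
Since $c_f^2/(2\kappa)=a_0\lambda_{\min}(P)/8$, comparison gives $|w_2|^2\le\mu$. Thus $|w_1+w_2|\le\Delta$, and \eqref{eq:swap} yields
\[
\frac12\frac d{dt}|\tilde\theta|^2=-(e_a-w_1-w_2)^Te_\Delta\le-(|e_a|-\Delta)|e_\Delta|=-|e_\Delta|^2 .
\]
Therefore $\theta$ is bounded and $e_\Delta\in L^2$. The matrix $W$ is bounded, so $\zeta$ is the state of a stable filter with an $L^2$ input. Hence $\zeta\in L^2\cap L^\infty$.

Next,
\begin{equation}\label{eq:ebound}
|e|\le|e_\Delta|+C_0\rho+\sqrt\mu+|\zeta| .
\end{equation}
Squaring and substituting in \eqref{eq:law} gives
\begin{equation}\label{eq:mu}
\dot\mu\le-\tfrac12a_0\mu+\tfrac12a_0\big(C_0^2\rho^2+|e_\Delta|^2+|\zeta|^2\big).
\end{equation}
So $\mu$ is bounded, and by \eqref{eq:swap} so are $e_a$ and $e$. The solution is therefore global, and $\zeta(t)\to0$. All state derivatives are bounded, so $e_\Delta$ is uniformly continuous. Barbalat's lemma gives $e_\Delta(t)\to0$, and hence $\dot\theta(t)\to0$. Finally, \eqref{eq:mu} gives $\limsup\mu\le C_0^2\rho^2$, and \eqref{eq:ebound} gives the stated bound.
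\end{proof}

\subsection{A Lower Bound for Controllers of Fixed Gain}
\begin{theorem}\label{th:converse}
Let $\calM$ be steerable, $\alpha\ge0$ and $V\ge V_0$. There is a $c>0$ with the following property. For every controller of order $N\ge1$ and gain $G$, and every $x(0)$, there are $f\in\vK_\calM$ with $\|f\|_\vK=R$ and $x_r\in\Gamma_{\alpha,V}$ such that
\[
\limsup_{t\to\infty}|e(t)|\ge\frac{c}{1+G}\,N^{-(\bar s+\beta)/\ell}.
\]
\end{theorem}
\begin{proof}
Apply Theorem \ref{th:lower} to the span of the entries in the first row of $\Phi$. Let $f\in\vK_\calM$ be the function whose restriction to $\calM$ is $(Rg,0,\dots,0)^T$. Then, for some $c_1>0$ that does not depend on the controller,
\[
\|f|_\calM-\Phi\theta\|_\calL>c_1N^{-(\bar s+\beta)/\ell}\qquad\text{for every }\theta\in\RR^N .
\]
We construct the reference one loop at a time. Suppose that it has been chosen up to $t_j\triangleq3Tj$. By causality, $\theta(t_j)$ does not depend on the later loops. We can therefore choose the next loop in $\calL$, and an interval $I_j\subset[t_j,t_{j+1}]$ of length at most $1$, so that
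\begin{equation}\label{eq:adversary}
\Big|\int_{I_j}\big(f(x_r)-\Phi(x_r)\theta(t_j)\big)\,dt\Big|\ge c_1N^{-(\bar s+\beta)/\ell}.
\end{equation}
The resulting reference belongs to $\Gamma_{\alpha,V}$. By \eqref{eq:plant}, the integrand equals
\[
B^+(\dot e-Ae)-v-\big(f(x)-f(x_r)\big)+\Phi(x_r(t))\int_{t_j}^t\dot\theta(t')\,dt' .
\]
Let $\bar e\triangleq\limsup|e(t)|$, which we may assume finite. By \eqref{eq:gain}, the upper limit as $j\to\infty$ of the left side of \eqref{eq:adversary} is at most
\[
\big(\|B^+\|(2+\|A\|)+c_f+(1+3T)G\big)\,\bar e .
\]
This proves the theorem.
\end{proof}

\subsection{Complexity Estimates}
\begin{corollary}\label{cor:main}
Let $s>n/2+1$, let $\calM$ be steerable, and fix $\alpha\ge0$, $V\ge V_0$ and $G\ge G_0$. Let $\calC$ be the ball of radius $R$ in either $\vK_\calM$ or $\vK$. Then, as $\epsilon\to0$,
\[
N(\epsilon)\sim\frac1{\epsilon^{\ell/(\bar s+\beta)}},\qquad\beta=\frac\alpha{2(1+\alpha)},
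\]
where the lower constant also depends on $G$. The upper bound holds without steerability and for every $V$.
\end{corollary}
\begin{proof}
Take a realization for which the conclusion of Theorem \ref{th:upper} holds, and put $\Phi\triangleq[Z_1I_m,\dots,Z_NI_m]$. Applying that theorem to each component of $f|_\calM$ verifies the hypothesis of Theorem \ref{th:control} for all $f\in\calC$, with one tolerance $\rho\sim N^{-(\bar s+\beta)/\ell}$. The controller has order $mN$ and gain $G_0$, which proves the upper bound. Theorem \ref{th:converse} gives the lower bound.
\end{proof}

\begin{remark}
The exponent is $\ell/\bar s$ for $\alpha=0$, in agreement with \cite{W}. It is $\ell/(\bar s+\frac14)$ for rate limited commands, and it decreases to $\ell/(\bar s+\frac12)$ as $\alpha\to\infty$. It does not depend on the number of steering inputs in \eqref{eq:steer}. It is also the same for $\vK$ and for $\vK_\calM$, because the term $f(x)-f(x_r)$ is absorbed by the fixed gain $\kappa$.
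\end{remark}

Cancellation also helps when the regressors are kernel sections.

\begin{corollary}\label{cor:centers}
Let $\alpha>0$ and $\ell\ge2$. Let $\Xi_N=\{\xi_1,\dots,\xi_N\}\subset\calM$ have a sufficiently small fill distance $h_\Xi$, and put $\Phi\triangleq[k(\cdot,\xi_1)I_m,\dots,k(\cdot,\xi_N)I_m]$. With a suitable tolerance, the controller \eqref{eq:law} achieves
\[
\limsup_{t\to\infty}|e(t)|\lesssim h_\Xi^{\nu+1/2}\qquad\text{for all }f\in\calC,\ x_r\in\Gamma_{\alpha,V}.
\]
In contrast, the supremum over $\calC$ of the uniform error on $\calM$ of kernel interpolation at $\Xi_N$ is at least $ch_\Xi^{\nu}$.
\end{corollary}
\begin{proof}
Let $g$ be a component of the interpolation residual on $\calM$. Then $\|g\|_{\sR_\calM}\le R$, and the many zeros theorem \cite{FW} gives $\|g\|_{L^2(\calM)}\lesssim h_\Xi^{\bar s}$. By \eqref{eq:coeff}, \eqref{eq:levels} and \eqref{eq:b},
\[
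\|g\|_\Gamma\lesssim\sum_{q\ge0}2^{q(\ell-1)/2}\min\{h_\Xi^{\bar s},2^{-q\bar s}\}\lesssim h_\Xi^{\bar s-(\ell-1)/2}=h_\Xi^{\nu+1/2}.
\]
Theorem \ref{th:control} gives the first assertion. For the second, take a smooth bump of height $1$ supported in a ball of radius comparable to $h_\Xi$ that contains no center. Its interpolant is zero, and its norm in $\sR_\calM$ is $O(h_\Xi^{-\nu})$. Normalize it and extend it to $\vK_\calM$.
\end{proof}

\section{Conclusions and Future Work}
We have found the order of the number of parameters that a causal, linearly parameterized controller of fixed gain needs in order to track all nonstop maneuvers on a steerable manifold. It is determined by the dimension of the manifold, the reduced smoothness of the uncertainty, and the smoothness of the command. Tracking costs as much as uniform approximation when commands may change arbitrarily fast. Any uniform H\"older bound on the commands lowers the exponent.

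Several questions remain. The optimal regressors used here are globally supported, and we do not know whether a basis with fast evaluation attains the same order. We also do not know whether the rate in Corollary \ref{cor:centers} is the best possible for kernel sections. Our estimates say nothing about the length of the transient. Finally, the unknown control effectiveness matrix that is admitted in \cite{W} is not covered by \eqref{eq:law}.

\end{document}
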